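\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}

\newcommand{\cp}{\textsc{cp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\reg}{\mathrm{REG}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Choice Perceptron Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Choice Perceptron learns a linear utility by showing a user sets of objects
and observing which one she picks. Dragone, Teso and Passerini bounded its
expected average regret by a term of order $1/\sqrt T$ plus a charge for
uninformative queries. Their proof tracks two quantities over time and invokes
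the inequalities of Chebyshev, Cauchy--Schwarz and Jensen. We obtain the same
bound, with the same constants, by pairing the terms of one sum and expanding
one square. The proof uses no lemma and no outside result, and has no parameter
to optimize. One further observation improves the leading term by a factor
$1-\alpha$, where $\alpha$ is the informativeness of the queries, and an example
attains the improved bound.
\end{abstract}

\section{Introduction}

In preference elicitation with choice queries, a system repeatedly offers $k$
objects to a user and learns from her possibly noisy selections. The Choice
Perceptron (\cp) of \citet{dtp} does so with an additive update, which suits
problems where the objects are assembled from components and are too many to
list. The main result about \cp, Theorem~2 of that paper, is a regret bound. It
applies to every user who picks better objects more often, and it depends on the
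query strategy through three constants $\alpha$, $\beta$ and $M$.

The original proof has several stages. A lemma, obtained by rearranging
Chebyshev's sum inequality, shows that the updates have non-negative expected
utility. Slack variables are then chosen to account for the queries where this
utility is zero. Next, the norm of the learned weights is bounded from above by
one recursion, and their inner product with the true weights from below by
another. The Cauchy--Schwarz and Jensen inequalities connect the two.

Our main contribution is a shorter argument, based on two observations. First,
the update is an average of pairwise differences, so its expected utility is a
sum of visibly non-negative terms, one per pair of objects. Second, the two
recursions and the two inequalities connecting them can all be replaced by one
telescoping sum. It suffices to follow the squared distance from the weights to
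a single point: the projection of their expected final value onto the line
through the true weights. After the proof we sharpen the bound and examine it on
two query strategies. The proof does not depend on these additions.

\section{Related work}

The two-recursion argument is that of \citet{novikoff} for the Perceptron;
\citet{mohri} give a concise modern version. \citet{sj} carried it over to
Coactive Learning, where they introduced $\alpha$-informativeness and used
Jensen's inequality to handle random feedback. \citet{raman} added
affirmativeness. The analysis of \citet{dtp} builds on these two papers, and is
the only proof of the \cp\ bound that we know of. The later work of
\citet{defresne} proposes other query and update rules and compares them with
\cp\ experimentally.

The devices we use are classical. Measuring the distance to a multiple of the
target vector is the approach to Perceptron convergence in
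\citet[Section~5.5.2]{dhs}. The same potential underlies online gradient descent
\citep{zinkevich}, which has been used to analyze the Perceptron
\citep[see][]{orabona} and to learn objective functions from observed decisions
\citep{barmann}. This is the closest earlier technique. Applied to \cp\ in the
usual way, it yields a family of bounds indexed by the multiple, which must then
be optimized. We instead take the multiple from the very quantity to be bounded,
as in the textbook proof of the Cauchy--Schwarz inequality by projection, and the
final estimate comes out directly. The pairing of terms is the standard identity
behind Chebyshev's sum inequality \citep[Section~2.17]{hlp}, usually credited to
Korkine. What we add is the way these devices are fitted to \cp, so that each
does its job in a single computation.

\section{The Choice Perceptron algorithm}

We keep the setting of \citet{dtp}. An object $y\in\Y$ in context $x$ has
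features $\phi(x,y)\in\mathbb R^d$, with $\norm{\phi(x,y)}\le R$. Its true utility
is $u^*(x,y)=\ip{w^*}{\phi(x,y)}$ for a fixed unknown vector $w^*$, and $y^*_x$
denotes an object of largest utility in context $x$.

The algorithm has a step size $\eta>0$ and starts from $w^1=0$. At iteration
$t=1,\dots,T$ it sees a context $x^t$, and a query strategy selects a set
$\Q^t\subseteq\Y$ of $k\ge2$ objects. The user picks $\bar y^t\in\Q^t$. We write
$P_t(y)$ for the probability that $\bar y^t=y$, given $x^t$ and $\Q^t$. The
weights then become
\begin{equation}\label{eq:update}
  w^{t+1}=w^t+\eta\Delta^t,\qquad
  \Delta^t=\frac1{k-1}\sum_{y\in\Q^t\setminus\{\bar y^t\}}
  \bigl(\phi(x^t,\bar y^t)-\phi(x^t,y)\bigr).
\end{equation}
As an average of differences of feature vectors, $\Delta^t$ has norm at most $2R$.

We abbreviate $u^*(x^t,y)$ to $u^*_t(y)$. The regrets of the best and of the
worst object on offer are
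\[
  r^t=u^*_t(y^*_{x^t})-\max_{y\in\Q^t}u^*_t(y),\qquad
  \bar r^t=u^*_t(y^*_{x^t})-\min_{y\in\Q^t}u^*_t(y),
\]
so that $0\le r^t\le\bar r^t\le2R\norm{w^*}$. The quantity to be bounded is the
expectation of the \emph{average regret} $\reg^T=\frac1T\sum_{t=1}^T r^t$.

\section{Theoretical Analysis}

We recall the three hypotheses of the theorem and then prove it. The first
compares the worst-case regret $\bar r^t$ with the \emph{expected utility gain}
\[
  g^t=\E\bigl[\ip{w^*}{\Delta^t}\bigm| x^t,\Q^t\bigr].
\]
The set $\Q^t$ is called \emph{informative} if $g^t>0$ and \emph{uninformative}
if $g^t=0$.

\begin{defn}
Let $\alpha\in(0,1]$. A query strategy is \emph{$\alpha$-informative} if it meets
either of the following conditions almost surely.
\begin{enumerate}
\item[(a)] For all $t$, $g^t\ge\alpha\bar r^t$ whenever $g^t>0$. In this case let
  $m^t=\mathbf 1[g^t=0]$.
\item[(b)] For all $t$, $g^t\ge\alpha\bar r^t-2\alpha R\norm{w^*}m^t$, where
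  $m^t=\mathbf 1[\E g^t=0]$.
\end{enumerate}
In both cases $M=\sum_{t=1}^T\E m^t$ counts the uninformative iterations.
\end{defn}

The inequality in (a) is the one by which \citet{dtp} fix $\alpha$. Condition (b)
is their Eq.~3, with their $m^t$ and $M$, and is the form used in their proof.
They identify the two indicators, which is legitimate when each $\Q^t$ is either
almost surely informative or almost surely uninformative. We do not assume this.
The proof below covers both conditions at once, and the next section shows why
they should be kept apart.

\begin{defn}
A user is \emph{reasonable} if, in every context and for every query set,
$P_t(y)\ge P_t(y')$ holds exactly when $u^*_t(y)\ge u^*_t(y')$, for all
$y,y'\in\Q^t$.
\end{defn}

\begin{defn}
Let $\beta\in\mathbb R$. A query strategy is \emph{$\beta$-affirmative} if
$\sum_{t=1}^T\E\ip{w^t}{\Delta^t}\le\beta T$.
\end{defn}

Thus $\beta$, which may be negative, limits how far the answers confirm the
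current weights.

\begin{thm}[\citealp{dtp}, Theorem~2]\label{thm:main}
If the user is reasonable and the query strategy is $\alpha$-informative and
$\beta$-affirmative, then \cp\ satisfies
\[
  \E[\reg^T]\le
  \frac{\sqrt{2\beta/\eta+4R^2}\;\norm{w^*}}{\alpha\sqrt T}
  +\frac{2R\norm{w^*}M}{T}.
\]
\end{thm}

\begin{proof}
If $w^*=0$ there is no regret. Otherwise we may take $\norm{w^*}=1$, since
rescaling $w^*$ with the $P_t$ held fixed preserves the hypotheses and scales
both sides alike.

Average Eq.~\ref{eq:update} over the user's pick and join the terms $(y,y')$ and
$(y',y)$. The user is reasonable, so
\[
  (k-1)\,g^t
  =\sum_{y,y'\in\Q^t}P_t(y)\bigl(u^*_t(y)-u^*_t(y')\bigr)
  =\sum_{\{y,y'\}\subseteq\Q^t}
   \bigl(P_t(y)-P_t(y')\bigr)\bigl(u^*_t(y)-u^*_t(y')\bigr)\ge0 .
\]
It follows that
\begin{equation}\label{eq:round}
  r^t\le g^t/\alpha+2Rm^t,
\end{equation}
because $\alpha r^t\le\alpha\bar r^t\le g^t$ when $m^t=0$, and $r^t\le2R$ when
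$m^t=1$.

Let $G=\sum_t\E g^t=\sum_t\E\ip{w^*}{\Delta^t}$, and consider the non-random point
$v=\eta Gw^*$. Telescoping the squared distance to $v$ from $w^1=0$ gives
\begin{align*}
  0\le\E\norm{w^{T+1}-v}^2
  &=\norm v^2+\sum_{t=1}^T\E\Bigl[-2\eta\ip{v}{\Delta^t}
     +2\eta\ip{w^t}{\Delta^t}+\eta^2\norm{\Delta^t}^2\Bigr]\\
  &\le\eta^2G^2-2\eta^2G^2+2\eta\beta T+4\eta^2R^2T .
\end{align*}
This says that $G^2\le(2\beta/\eta+4R^2)\,T$. Summing Eq.~\ref{eq:round} in
expectation gives $T\,\E[\reg^T]\le G/\alpha+2RM$, and the theorem follows.
\end{proof}

The last display also shows that $2\beta/\eta+4R^2\ge0$, so negative values of
$\beta$ need no separate treatment. (For $w^*=0$ the same display, with $G=0$,
shows this too.)

In Eq.~\ref{eq:round} we discarded the difference between $r^t$ and $\bar r^t$.
Keeping it improves the constant.

\begin{cor}\label{cor:sharp}
Under the hypotheses of Theorem~\ref{thm:main},
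\[
  \E[\reg^T]\le
  (1-\alpha)\,\frac{\sqrt{2\beta/\eta+4R^2}\;\norm{w^*}}{\alpha\sqrt T}
  +\frac{2R\norm{w^*}M}{T}.
\]
\end{cor}

\begin{proof}
Two objects of $\Q^t$ differ in utility by at most $\bar r^t-r^t$, so
Eq.~\ref{eq:update} gives $g^t\le\bar r^t-r^t$. When $m^t=0$ we therefore have
$r^t\le\bar r^t-g^t\le(1/\alpha-1)g^t$. Hence Eq.~\ref{eq:round} holds with
$(1-\alpha)/\alpha$ in place of $1/\alpha$, and the rest of the proof is
unchanged.
\end{proof}

\section{Query selection strategies}

We now test the statement on two strategies with $k=2$. The first shows that the
dependence on $\alpha$ in Corollary~\ref{cor:sharp} is exact. The second shows
that some care in defining $M$ is unavoidable.

\paragraph{A strategy attaining the bound.}
We borrow the orthogonal contexts from the lower bound of \citet{sj}. Fix
$\alpha\in(0,1]$ and $T\ge(2/\alpha-1)^2$. Let $e_1,\dots,e_T$ be the standard
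basis of $\mathbb R^T$, and let $w^*=(e_1+\dots+e_T)/\sqrt T$, a unit vector. In
context $x^t=t$ there are three objects $a,b,c$, with features
\[
  Re_t,\qquad -Re_t,\qquad \frac{(2/\alpha-1)R}{\sqrt T}\,w^* .
\]
All three have norm at most $R$, and $c$ is optimal. The strategy always offers
$\{a,b\}$. The user takes the better of any two objects and breaks ties
uniformly, so she is reasonable.

Here $\Delta^t=2Re_t$ is orthogonal to $w^t$, so we may take $\beta=0$. Moreover
$g^t=2R/\sqrt T=\alpha\bar r^t$, so both (a) and (b) hold with $M=0$. At every
iteration $r^t=2R(1-\alpha)/(\alpha\sqrt T)$, which is exactly the bound of
Corollary~\ref{cor:sharp}.

\paragraph{A strategy that may stall.}
One cannot assume only the inequality in (a) and compute $M$ from the indicator
in (b). Take $d=1$, $\eta=R=w^*=1$, $T\ge600$ and a single context. There are four
objects $a,b,b',c$, with features $1$, $0$, $0$ and $1-1/T$. The user takes the
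better of two objects with probability $3/4$ and breaks ties uniformly, so she is
reasonable. The strategy offers $\{a,b\}$ if $w^t=0$, $\{a,c\}$ if $w^t>0$, and
$\{b,b'\}$ if $w^t<0$.

With probability $3/4$ we have $w^2=1$. All later updates are then $\pm1/T$, so
the weight stays in $(0,2)$ and $\{a,c\}$ is offered throughout. With probability
$1/4$ we have $w^2=-1$. The weight then never changes again, and each later
iteration has regret $1$.

Both informative sets satisfy $g^t=\bar r^t/2$, so (a) holds with $\alpha=1/2$.
Since $\ip{w^t}{\Delta^t}\le2/T$, we may take $\beta=1$. Finally $\E g^t>0$ for
every $t$, so the indicator in (b) would give $M=0$ and a bound of
$2\sqrt{6/T}\le1/5$. Yet $\E[\reg^T]=(T-1)/(4T)>1/5$. This is consistent with
Theorem~\ref{thm:main}: the inequality in (b) fails on the set $\{b,b'\}$, while
under (a) the stalled iterations are counted and $M=(T-1)/4$.

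\section{Conclusion}

The regret bound of the Choice Perceptron follows from two computations. A sum
over pairs shows that the expected gain is non-negative, which lets us charge the
regret to the gain. A single squared distance then bounds the total gain. The
same argument gives the leading term with the factor $(1-\alpha)/\alpha$, which
cannot be lowered. Like the original, our analysis takes $\alpha$, $\beta$ and
$M$ as given. Bounding them for the query strategies used in practice is a
separate problem.

\end{document}
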